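# MINIMUM REPRESENTATIONS OF PSEUDOGRAPHOIDS BY UNDIRECTED GRAPHS, AND THE PSPACE-COMPLETENESS OF THEIR MEMBERSHIP PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paz showed that the closure of a set of independencies under the pseudographoid axioms is perfectly represented by a family of undirected graphs closed under an operation ⊗. We prove an optimal form of this theorem. The least closed family is constructed in time polynomial in the input and output. A canonical family of minimum cardinality, which can be exponentially smaller, is constructed in such time with an NP oracle. The oracle can be dropped if and only if P = NP. A basis of $k$ triples needs exactly $2^k-1$ graphs in the worst case, and a polynomial basis over $n$ nodes can need $2^{n-o(n)}$. Finally, membership in the closure is PSPACE-complete, and all closures have polynomial-size descriptions that answer queries in polynomial time if and only if PSPACE ⊆ P/poly.

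## 1. Introduction

Let $B$ be a basis of $k\ge1$ triples over a set $N$ of $n$ nodes. A *triple* $(x,z,y)$ consists of disjoint subsets of $N$ with $x,y$ nonempty, and asserts that $x$ is independent of $y$ given $z$. Juxtaposition denotes union, and a node is identified with its singleton. A *pseudographoid* is a set of triples closed under:

**s. Symmetry:** $(x,z,y)\to(y,z,x)$

**d. Decomposition:** $(x,z,yw)\to(x,z,y)$

**u. Weak union:** $(x,z,yw)\to(x,zw,y)$

**in. Intersection:** $(x,zy,w)\ \&\ (x,zw,y)\to(x,z,yw)$

Write $\mathbf{cl}(B)$ for the least pseudographoid containing $B$. Contraction is not among the axioms.

Theorems 6 and 7 of [Paz, 1987] represent $\mathbf{cl}(B)$ perfectly by a family of graphs closed under an operation ⊗. The construction visits every intersection of the node sets of the basis triples. That report leaves open how many graphs are needed, and gives a polynomial membership test only when these intersections are polynomially many. Our aim is to find the best representation and to determine its cost. The terms below are defined in Sections 2–4.

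**Main Theorem.** Let $M=\mathbf{cl}(B)$.

**(a)** Among all families of graphs perfectly representing $M$ there is a canonical one, $\mathcal E(M)$, of minimum cardinality. Among the closed ones there is one, $\mathcal C(M)$, contained in all the others. For every $m\ge2$ it can happen that $|\mathcal E(M)|\le m$ while $|\mathcal C(M)|=2^m-1$.

**(b)** $\mathcal C(M)$ can be constructed in time polynomial in $n$, $k$ and $|\mathcal C(M)|$. With an NP oracle, $\mathcal E(M)$ can be constructed in time polynomial in $n$, $k$ and $|\mathcal E(M)|$. This is possible without the oracle if and only if P = NP.

**(c)** $|\mathcal E(M)|\le|\mathcal C(M)|\le 2^{\min(k,n)}-1$. For every $k$ there is a basis with $n=2k+1$ and $|\mathcal E(M)|=2^k-1$. There are bases with $k\le n^2$ and $|\mathcal E(M)|=2^{n-o(n)}$.

**(d)** Deciding, given $B$ and $t$, whether $t\in\mathbf{cl}(B)$ is PSPACE-complete. All closures have polynomial-size descriptions, graphical or not, that answer such queries in polynomial time if and only if PSPACE ⊆ P/poly.

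Part (a) is proved in Sections 4 and 6, part (b) in Sections 5 and 7, part (c) in Section 9, and part (d) in Section 10. Earlier work is discussed in Section 11.

## 2. Some Definitions

The *support* of $t=(x,z,y)$ is $V(t)=xyz$. All graphs $G$ are simple and undirected, with vertex set $V(G)\subseteq N$. For graphs on the same vertex set, $\subseteq$ and $\cap$ refer to their edges.

$G$ *represents* $t$ if $V(t)\subseteq V(G)$ and every path from $x$ to $y$ meets $z$. Let $I(G)$ be the set of triples represented in $G$. It is standard [Pearl & Paz, 1986] that $I(G)$ satisfies the four axioms, as well as:

**Contraction:** $(x,zy,w)\ \&\ (x,z,y)\to(x,z,yw)$

**Composition:** $(x,z,y)\ \&\ (x,z,w)\to(x,z,yw)$

For a family $\mathcal F$ of graphs put $I(\mathcal F)=\bigcup_{G\in\mathcal F}I(G)$. The family is *perfect* for $M$ if $I(\mathcal F)=M$.

For $S\subseteq V(G)$, the *marginal* $G^S$ is the graph on $S$ in which two vertices are adjacent if $G$ joins them by a path with no inner vertex in $S$. We use four facts, often without mention.

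- **(F1)** If $V(t)\subseteq S$, then $t\in I(G)$ iff $t\in I(G^S)$. Indeed, shortcutting or restoring the parts of a path outside $S$ does not affect whether it meets $z$.
- **(F2)** $(G^T)^S=G^S$ for $S\subseteq T$, and $G\subseteq H$ gives $G^S\subseteq H^S$.
- **(F3)** If $V(t)=V(G)$, then $t\in I(G)$ iff no edge joins $x$ to $y$.
- **(F4)** Every $(x,z,y)\in I(G)$ extends to some $(x',z,y')\in I(G)$ with support $V(G)$, where $x\subseteq x'$ and $y\subseteq y'$. Take for $x'$ the union of the components of $G-z$ that meet $x$.

$G$ *implies* $H$ if $V(H)\subseteq V(G)$ and $G^{V(H)}\subseteq H$. This relation is transitive, and it gives $I(H)\subseteq I(G)$.

## 3. The ⊗ Operation and the Graphs of a Pseudographoid

In our notation, Paz's operation is
$$G\otimes H=G^S\cap H^S,\qquad S=V(G)\cap V(H).$$
It represents every triple of $I(G)\cup I(H)$ whose support lies in $S$. Call $\mathcal F$ *closed* if, for all $G,H\in\mathcal F$, the graph $G\otimes H$ is complete or is implied by a member of $\mathcal F$. This covers literal closure under ⊗, and also Paz's practice of omitting complete and implied graphs.

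For a pseudographoid $M$ and $S\subseteq N$, let $M_S$ be the graph on $S$ whose nonedges are the pairs $ab$ with $(a,S-ab,b)\in M$. The next lemma is the I-map theorem of [Pearl & Paz, 1986], applied to each $S$.

**Lemma 1.**

(i) A triple with support $S$ is in $M$ iff it is in $I(M_S)$.

(ii) $I(M_S)\subseteq M$.

(iii) If $I(G)\subseteq M$ and $S\subseteq V(G)$, then $M_S\subseteq G^S$. In particular, if also $I(H)\subseteq M$, then $M_{V(G)\cap V(H)}\subseteq G\otimes H$.

**Proof:** (i) If $(x,z,y)\in M$, then **s** and **u** make every pair in $x\times y$ a nonedge of $M_S$. For the converse, use induction on $|x|+|y|$. The case of two singletons is the definition. Otherwise, by symmetry, let $y=y_1y_2$ with disjoint nonempty parts, and apply **in** to $(x,zy_2,y_1)$ and $(x,zy_1,y_2)$.

(ii) Use (F4), (i), **s** and **d**.

(iii) A nonedge $ab$ of $G^S$ gives $(a,S-ab,b)\in I(G)$. □

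Let $B_S$ be the graph on $S$ whose nonedges are the pairs in $x\times y$, over all $(x,z,y)\in B$ with support exactly $S$. The following is a one-node-at-a-time form of Paz's construction.

**Lemma 2.** If $M=\mathbf{cl}(B)$, then for every $S\subseteq N$,
$$M_S=B_S\cap\bigcap_{c\in N-S}(M_{Sc})^S .$$

**Proof:** Define graphs $R_S$ by this recursion, starting with $R_N=B_N$. Lemma 1 and downward induction give $M_S\subseteq R_S$.

Let $L=\bigcup_T I(R_T)$. It contains $B$ and is closed under **s**, **d** and **u**. By (F2), $R_S\subseteq(R_T)^S$ whenever $S\subseteq T$. So every triple of $L$ with support $S$ lies in $I(R_S)$. The premises of **in** have the same support, and hence $L$ is closed under **in** too. Therefore $M\subseteq L$, which gives $R_S\subseteq M_S$. □

## 4. The Families $\mathcal E(M)$ and $\mathcal C(M)$

Let $M$ be any pseudographoid.

**Definition:** A *witness* for $S$ is a triple of $M$ with support $S$ that is represented in no $M_T$ with $T\supsetneq S$. The set $S$ is *essential* if it has a witness. It is *irreducible* if $M_S$ is not complete and is implied by no $M_T$ with $T\supsetneq S$. Put
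$$\mathcal E(M)=\{M_S: S\text{ essential}\},\qquad \mathcal C(M)=\{M_S:S\text{ irreducible}\}.$$

Every essential set is irreducible, so $\mathcal E(M)\subseteq\mathcal C(M)$.

**Lemma 3.**

(i) Every $t\in I(M_T)$ is represented in some $G\in\mathcal E(M)$ with $V(G)\supseteq T$.

(ii) Every noncomplete $M_T$ is implied by a member of $\mathcal C(M)$.

**Proof:** (i) Choose a maximal $S\supseteq T$ with $t\in I(M_S)$. By (F4), extend $t$ to $t'\in I(M_S)$ with support $S$. Any graph representing $t'$ represents $t$, so $t'$ is a witness for $S$.

(ii) Choose a maximal $S$ such that $M_S$ implies $M_T$. Then $M_S$ is not complete, and $S$ is irreducible by transitivity. □

**Theorem 4.**

(i) $\mathcal E(M)$ is perfect for $M$. Every perfect family contains, for each essential $S$, a supergraph of $M_S$ with vertex set exactly $S$. Hence $\mathcal E(M)$ has minimum cardinality, and all minimum families have the same vertex sets.

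(ii) $\mathcal C(M)$ is closed and perfect for $M$, and is contained in every closed perfect family.

**Proof:** Both families are perfect by Lemmas 1 and 3(i).

(i) A perfect family has a graph $H$ representing a witness $t$ for $S$. Since $M_{V(H)}\subseteq H$, the triple $t$ is represented in $M_{V(H)}$. This forces $V(H)=S$.

(ii) Let $G,H\in\mathcal C(M)$, with $G\otimes H$ not complete. By Lemma 1(iii), the noncomplete graph $M_{V(G)\cap V(H)}$ implies $G\otimes H$. So $\mathcal C(M)$ is closed, by Lemma 3(ii).

Now let $\mathcal F$ be closed and perfect, and let $S$ be irreducible. Some triple of $M$ has support $S$, so some $G\in\mathcal F$ has $V(G)\supseteq S$. Choose such a $G$ for which $G^S$ has the fewest edges.

Suppose an edge $ab$ of $G^S$ is missing from $M_S$. Some $H\in\mathcal F$ represents $(a,S-ab,b)$, and then
$$(G\otimes H)^S\subseteq G^S\cap H^S\subsetneq G^S .$$
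Thus $G\otimes H$ is not complete, and a member of $\mathcal F$ implying it contradicts the choice of $G$.

So $G^S=M_S$. Since $M_{V(G)}\subseteq G$, the graph $M_{V(G)}$ implies $M_S$. Irreducibility gives $V(G)=S$, and $G=M_S$. □

## 5. The Construction of the Two Families

Let $M=\mathbf{cl}(B)$, and let $\mathcal A$ be either $\mathcal E(M)$ or $\mathcal C(M)$. Write $\mathcal A_{>S}$ for the set of members of $\mathcal A$ whose vertex set properly contains $S$. The next lemma shows that each family can be generated from $B$ and its own members, so discarded graphs are never needed again.

**Lemma 5.**

(i) For every $S$, $\ M_S=B_S\cap\bigcap_{G\in\mathcal A_{>S}}G^S$.

(ii) If $M_S\in\mathcal A$, then $S$ is the support of a triple of $B$, or $S=V(G_1)\cap V(G_2)$ for some $G_1,G_2\in\mathcal A_{>S}$.

**Proof:** (i) The inclusion $\subseteq$ follows from Lemma 1. Let $ab$ be a nonedge of $M_S$ and an edge of $B_S$. By Lemma 2, $(a,S-ab,b)$ is represented in some $M_{Sc}$ with $c\notin S$. By Lemma 3(i), it is represented in a member of $\mathcal A_{>S}$.

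(ii) Assume that no triple of $B$ has support $S$, so that $B_S$ is complete.

*Case $\mathcal A=\mathcal E(M)$.* Choose a witness $t=(x,z,y)$ for $S$ with $|x|+|y|$ least. By (i), $x$ and $y$ are not both singletons. By symmetry let $y=y_1y_2$ with disjoint nonempty parts. The triples $(x,zy_2,y_1)$ and $(x,zy_1,y_2)$ are in $M$, have support $S$, and are not witnesses. By Lemma 3(i) they are represented in graphs $G_1,G_2\in\mathcal A_{>S}$, respectively.

Put $T=V(G_1)\cap V(G_2)\supseteq S$. Both triples are represented in $G_1\otimes G_2$, hence in $M_T$. By **in**, so is $t$. As $t$ is a witness, $T=S$.

*Case $\mathcal A=\mathcal C(M)$.* Since $M_S$ is not complete, (i) shows that $\mathcal A_{>S}$ is nonempty. Choose $G_1$ in it so that $G_1^S$ has the fewest edges. Irreducibility gives $G_1^S\ne M_S$. By (i), there is $G_2\in\mathcal A_{>S}$ such that $G_2^S$ lacks an edge of $G_1^S$.

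With $T=V(G_1)\cap V(G_2)$, we get $(M_T)^S\subseteq G_1^S\cap G_2^S\subsetneq G_1^S$. If $T\ne S$, a member of $\mathcal A$ implying $M_T$, which exists by Lemma 3(ii), contradicts the choice of $G_1$. □

**Algorithm.**

1. Set $\mathcal F=\emptyset$. Put the supports of the triples of $B$ in a pool.

2. While the pool has an unprocessed set, process one such set $S$ of largest size:

   2.1 Let $H$ be the intersection of $B_S$ with all $G^S$ such that $G\in\mathcal F$ and $V(G)\supsetneq S$.

   2.2 *Test for $\mathcal C$:* accept if $H$ is not complete and no member of $\mathcal F$ implies it. *Test for $\mathcal E$:* accept if some triple with support $S$ is in $I(H)$ but not in $I(\mathcal F)$.

   2.3 On acceptance, add to the pool each set $S\cap V(G)$, $G\in\mathcal F$, that is not already there. Then add $H$ to $\mathcal F$.

3. Output $\mathcal F$.

**Theorem 6.** With the first test, the algorithm outputs $\mathcal C(M)$ in time polynomial in $n$, $k$ and $|\mathcal C(M)|$. With the second test and an NP oracle, it outputs $\mathcal E(M)$ in time polynomial in $n$, $k$ and $|\mathcal E(M)|$.

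**Proof:** New sets in the pool are smaller than the current set, so sets are processed in nonincreasing order of size. We show by downward induction on $j$ that, once all sets of size greater than $j$ have been processed, $\mathcal F$ consists of the members of $\mathcal A$ with more than $j$ vertices. This is clear for $j=n$.

Assume it for $j$. By Lemma 5(ii), the vertex set of every $j$-vertex member of $\mathcal A$ is already in the pool. When a set $S$ of size $j$ is processed, Lemma 5(i) gives $H=M_S$. The only members of $\mathcal F$ that affect the test are those of $\mathcal A_{>S}$. By Lemma 3, testing against these is equivalent to testing against all $M_T$ with $T\supsetneq S$. So $H$ is accepted iff $M_S\in\mathcal A$, which completes the induction.

At most $k+|\mathcal A|^2$ sets enter the pool. Marginals and the first test take polynomial time, and the second test is a question in NP. □

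## 6. An Exact Characterization and Two Examples

Closure under ⊗ is sufficient for a family to represent a pseudographoid [Paz, 1987, Theorem 7]. The necessary and sufficient condition is weaker.

**Lemma 7.** $I(\mathcal F)$ is a pseudographoid iff $I(G\otimes H)\subseteq I(\mathcal F)$ for all $G,H\in\mathcal F$.

**Proof:** Necessity follows from Lemma 1(ii) and (iii). For sufficiency only **in** needs checking. Its premises have the same support. If they are represented in $G$ and $H$, then both are represented in $G\otimes H$, and so is the conclusion. □

For a graph $G$, let $B(G)$ consist of the triples $(a,V(G)-ab,b)$ with $ab$ a nonedge. By Lemma 1, $\mathbf{cl}(B(G))=I(G)$. So a list of graphs can be replaced by a basis of polynomial size.

**Example 1.** *Every closed family can be exponentially larger than the minimum.* Let $m\ge2$ and $N=\{a_i,b_i,w_i:1\le i\le m\}$. For nonempty $J\subseteq\{1,\dots,m\}$, let $G_J$ have vertex set $N-\{w_j:j\in J\}$ and exactly these nonedges:
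$$a_iw_l\quad(\text{all } i,\ l\notin J),\qquad\qquad a_jb_j\quad(j\in J).$$

The $w$'s and their neighbours form a clique. So a marginal that removes only $w$'s is an induced subgraph, and $G_J\otimes G_{J'}=G_{J\cup J'}$. The family of all $G_J$ is thus closed, and it represents a pseudographoid $M$.

By Theorem 4(ii), this family contains $\mathcal C(M)$. By Lemmas 1(iii) and 3(ii), each $G_J$ is implied by some $G_{J'}\in\mathcal C(M)$. The vertex sets force $J'\subseteq J$, and the nonedges $a_jb_j$ force $J\subseteq J'$. Hence $|\mathcal C(M)|=2^m-1$.

Now let $(x,z,y)\in I(G_J)$ have support $V(G_J)$. Up to symmetry, $x$ consists of $a$'s, and $y$ of $b$'s and $w$'s. If $b_j\in y$, then $j\in J$, $x=a_j$, and $y$ contains no other $b$. The triple is then represented in $G_{\{j\}}$. If $y$ contains no $b$, it is represented in $G_{\{j\}}$ for any $j\in J$. By (F4), the $m$ graphs $G_{\{j\}}$ are perfect for $M$. So $|\mathcal E(M)|\le m$, and $M$ has a basis of size polynomial in $m$.

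**Example 2.** *The intersections can be exponentially more numerous than the least closed family.* Let $N=\{a,b,w_1,\dots,w_k\}$ and $B=\{(a,N-abw_i,b):1\le i\le k\}$. The supports have $2^k-1$ intersections, all visited by Paz's construction. The graph of each basis triple has the single nonedge $ab$, and the product of two different such graphs is complete. These $k$ graphs form a closed family, so our algorithm for $\mathcal C(M)$ takes polynomial time.

## 7. The Need for the Oracle

**Theorem 8.**

(i) Deciding whether a given family of graphs represents a pseudographoid is coNP-complete.

(ii) A minimum perfect family for $\mathbf{cl}(B)$ can be constructed, for all $B$, in time polynomial in $n$, $k$ and its cardinality iff P = NP.

**Proof:** The problem in (i) is in coNP by Lemma 7. For hardness we use Set Splitting, which is NP-complete [Garey & Johnson, 1979, problem SP4]. It asks, given $e_1,\dots,e_m\subseteq S$, whether there are disjoint $x,y\subseteq S$ both meeting every $e_j$. By adding two pairs of new elements, we may assume $e_1\cap e_2=\emptyset$.

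Take new nodes $h_1,\dots,h_m$. Let $G_j$ have vertex set $Sh_j$ and, as edges, all pairs within $e_j$. Put $\mathcal F=\{G_1,\dots,G_m\}$. The product $G_1\otimes G_2$ is the edgeless graph $O$ on $S$, and $\mathcal F\cup\{O\}$ is closed. Hence
$$M=I(\mathcal F)\cup I(O)$$
is the closure of $I(\mathcal F)$, and of the polynomial basis $\bigcup_jB(G_j)$.

A triple $(x,z,y)$ with support $S$ lies outside $I(\mathcal F)$ iff $x$ and $y$ both meet every $e_j$. By (F4), $I(\mathcal F)=M$ iff there is no splitting. This proves (i).

If there is no splitting, then $|\mathcal E(M)|\le m$. Suppose there is one. For $T\supsetneq S$, the graph $M_T$ is $G_j$ if $T=Sh_j$ and is complete otherwise. So the splitting gives a witness for $S$, and $(h_j,\emptyset,S)$ is a witness for $Sh_j$. Thus $|\mathcal E(M)|=m+1$. In both cases the minimum family is small, and an algorithm as in (ii) would solve Set Splitting in polynomial time. The converse follows from Theorem 6. □

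## 8. One-Sided Triples and Their Representation

The remaining lower bounds use bases in which all triples have the same single node $a$ as first component.

**Definition:** A *box* is a pair $[Z,V]$ with $Z\subseteq V\subseteq N-a$. We call $Z$ its *lower set* and $V$ its *upper set*. The box *covers* $(a,z,y)$ and $(y,z,a)$ if $Z\subseteq z$ and $zy\subseteq V$. Two boxes $[Z_1,V_1]$ and $[Z_2,V_2]$ are *compatible* if
$$Z_1\cup Z_2\subseteq V_1\cap V_2 .$$
Their *meet* is then $[Z_1\cap Z_2,\ V_1\cap V_2]$.

A *derivation* from a set $\mathcal X$ of boxes is a binary tree whose leaves carry boxes of $\mathcal X$, and in which each inner node carries the meet of the compatible boxes at its two children. The box at the root is *derivable*. Its lower and upper sets are the intersections of those at the leaves.

**Lemma 9.** Let $\mathcal X$ be a set of boxes with $Z\neq V$, and let $B=\{(a,Z,V-Z):[Z,V]\in\mathcal X\}$. Then $\mathbf{cl}(B)$ is the set of triples covered by derivable boxes.

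**Proof:** We first show, by induction on the derivation of $[Z,V]$, that the triples it covers are in $\mathbf{cl}(B)$. By **s**, **d** and **u**, it suffices to obtain $(a,Z,V-Z)$ when $Z\ne V$. This is immediate at a leaf.

Let $[Z,V]$ be the meet of $[Z_1,V_1]$ and $[Z_2,V_2]$. If $Z$ equals $Z_1$ or $Z_2$, the corresponding child covers the triple. Otherwise $y=Z_1-Z$ and $w=V-Z_1$ are nonempty, and they partition $V-Z$. The first child covers $(a,Zy,w)$ and the second covers $(a,Zw,y)$. Apply **in**.

Conversely, the covered triples include $B$ and are closed under **s**. In a nontrivial use of **d** or **u**, the third component of the premise has at least two nodes. So its first component is $a$, and the same box covers the conclusion.

Finally, let $(x,zy,w)$ and $(x,zw,y)$ be covered. Since $y$ and $w$ cannot both be $a$, we have $x=a$. The covering boxes satisfy $Z_1\subseteq zy$, $Z_2\subseteq zw$ and $zyw\subseteq V_1\cap V_2$. They are compatible, and their meet covers $(a,z,yw)$. □

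## 9. The Number of Graphs

A *semigraphoid* is a set of triples closed under **s**, **d**, **u** and contraction. It is *compositional* if it is also closed under composition. Our lower bound holds for families of such sets, and therefore for more than undirected graphs.

**Theorem 10.** Let $r,\ell\ge1$, $h=\lceil\ell/2\rceil$ and $\beta=\binom{\ell}{h}$. There is a basis of $r\beta$ triples over $r(\ell+1)+1$ nodes whose closure $M$ is

(i) not a union of fewer than $2^r-1$ semigraphoids, and

(ii) not a union of fewer than $(\beta+1)^r-1$ compositional semigraphoids.

**Proof:** The nodes are $a$, the elements of $U=\{u_1,\dots,u_r\}$, and $r$ further disjoint blocks $W_1,\dots,W_r$ of size $\ell$. Put $X=N-a$. Take the basis given, as in Lemma 9, by the boxes
$$[\,U-u_j,\ X-P\,],\qquad 1\le j\le r,\quad P\subseteq W_j,\quad |P|=h .$$
The lower set of a derivable box omits $u_j$ only if a leaf with index $j$ was used. Hence:

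(∗) If $(a,z,y)\in M$ and $u_j\notin z$, then at least $h$ nodes of $W_j$ lie outside $zy$.

Let $f$ range over the functions with nonempty domain in $\{1,\dots,r\}$ that assign to each $j$ in the domain an $h$-subset $f(j)$ of $W_j$. There are $(\beta+1)^r-1$ such functions, with $2^r-1$ different domains. Put
$$Z_f=U-\{u_j:j\in\operatorname{dom}f\},\qquad V_f=X-\bigcup_j f(j),\qquad t_f=(a,Z_f,V_f-Z_f).$$
All derivable boxes satisfy $Z\subseteq U\subseteq V$, so any two are compatible. Therefore $t_f\in M$.

Let a semigraphoid $\Gamma\subseteq M$ contain $t_f$ and $t_g$, and suppose $j\in\operatorname{dom}g-\operatorname{dom}f$. Put $T=V_f\cap V_g\supseteq U$. Weak union applied to $t_f$ gives $(a,T,V_f-T)$, whose third component contains $g(j)$. Decomposition applied to $t_g$ gives $(a,Z_g,T-Z_g)$, whose third component contains $u_j$. Contraction yields
$$(a,Z_g,V_f-Z_g)\in\Gamma .$$
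This contradicts (∗), since $u_j\notin Z_g$ and $W_j\subseteq V_f$. Exchanging $f$ and $g$, we conclude that they have the same domain. This proves (i).

Suppose also that $\Gamma$ is compositional and that $f(j)\ne g(j)$ for some $j$. We have $Z_f=Z_g$, and decomposition applied to $t_g$ gives $(a,Z_f,V_g-V_f)$. Composing this with $t_f$ gives $(a,Z_f,(V_f\cup V_g)-Z_f)$. Within $W_j$ this triple omits only $f(j)\cap g(j)$, again contradicting (∗). So $f=g$, which proves (ii). □

**Corollary 11.** Part (c) of the Main Theorem holds.

**Proof:** By Lemma 5(ii) and downward induction, every irreducible set is the intersection of a nonempty collection of basis supports. It is also a nonempty subset of $N$. This gives the upper bound.

Each $I(G)$ is a compositional semigraphoid. Theorem 10 with $\ell=1$ and $r=k$ gives $2^k-1$ graphs on $2k+1$ nodes.

For large $n$, take $\ell=\lfloor\log_2n\rfloor$ and $r=\lfloor(n-1)/(\ell+1)\rfloor$, leaving any spare nodes unused. Then $k=r\beta\le n^2$. Since $\beta\ge2^\ell/(\ell+1)$,
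$$\log_2|\mathcal E(M)|\ \ge\ r\bigl(\ell-\log_2(\ell+1)\bigr)\ =\ n-O\!\left(\frac{n\log\log n}{\log n}\right).\qquad\square$$

## 10. The Membership Problem

Theorem 10 leaves room for a short representation of some other kind. We now show that the four axioms can evaluate quantified Boolean formulas.

Let
$$\Phi=Q_pv_p\cdots Q_1v_1\ (C_1\wedge\dots\wedge C_m),\qquad p,m\ge1,$$
where the $C_j$ are nonempty clauses over $v_1,\dots,v_q$, and $v_{p+1},\dots,v_q$ are free. For $0\le i\le p$, an *$i$-assignment* $\alpha$ is a set consisting of one literal of each of $v_{i+1},\dots,v_q$. Let $\Phi_i(\alpha)$ be the truth value of $Q_iv_i\cdots Q_1v_1(C_1\wedge\dots\wedge C_m)$ when the literals in $\alpha$ are true.

**The nodes.** These are $a$, the $2q$ literals, and the following *markers*.

- Each clause $C_j$ has a marker $c_j$. These form the set $K_0$.
- For $1\le i\le p$, each literal $\lambda$ of $v_i$ has a marker $c(\lambda)$. The two literals share one marker if $Q_i=\exists$, and have different markers if $Q_i=\forall$. These one or two markers form $K_i$.

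The sets $K_i$ are disjoint, and $K_{\ge i}$ and $K_{>i}$ denote the corresponding unions. Put $X=N-a$. Let $N_i$ consist of $K_0\cup\dots\cup K_i$ and the literals of $v_1,\dots,v_i$.

**The boxes.** Write $\bar\lambda$ for the complement of a literal $\lambda$.

- *Level 0.* For each $j$ and each $\lambda\in C_j$, take
$$[\,K_{\ge0}-c_j,\ \ X-\bar\lambda\,].$$
- *Level $i$, for $1\le i\le p$.* For each literal $\lambda$ of $v_i$, take
$$A_\lambda=[\,(K_{\ge i}-c(\lambda))\cup\{\lambda\},\ \ X-N_{i-1}-\bar\lambda\,].$$

Let $B(\Phi)$ be the corresponding basis, as in Lemma 9. Informally, a marker in the lower set records an unfinished task, and the upper set records which literals may still be true.

**Lemma 12.** For $0\le i\le p$ and every $i$-assignment $\alpha$, the following are equivalent.

(1) $\Phi_i(\alpha)$ is true.

(2) Some box $[Z,V]$ derivable from levels $\le i$ has $Z=K_{>i}$ and $V\supseteq\alpha\cup K_{\ge i}$.

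(3) Some box $[Z,V]$ derivable from levels $\le i$ has $Z\cap N_i=\emptyset$ and $V\supseteq\alpha$.

**Proof:** Clearly (2) implies (3). We prove (1) ⇒ (2) and (3) ⇒ (1) by induction on $i$.

*Basis.* Assume (1), and choose a literal of $\alpha$ in each clause. The corresponding level 0 boxes have lower sets inside $K_{\ge0}$ and upper sets containing $\alpha\cup K_{\ge0}$. Their meets can therefore be formed one after another, and the result satisfies (2).

Assume (3). For each $j$ we have $c_j\notin Z$, so some leaf belongs to a literal $\lambda\in C_j$. Then $\bar\lambda\notin V$. As $\alpha\subseteq V$, it follows that $\lambda\in\alpha$. So every clause is true.

*Step, (1) ⇒ (2).* Let $\lambda$ be a literal of $v_i$ for which $\Phi_{i-1}(\alpha\cup\{\lambda\})$ is true. The induction hypothesis gives a box with lower set $K_{\ge i}$ and upper set containing $\alpha\cup\{\lambda\}\cup K_{\ge i}$. The upper set of $A_\lambda$ contains this set too, so the two boxes are compatible. Their meet has lower set $K_{\ge i}-c(\lambda)$ and upper set containing $\alpha\cup K_{\ge i}$.

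If $Q_i=\exists$, such a $\lambda$ exists, and this box satisfies (2). If $Q_i=\forall$, both literals yield such boxes. They are compatible, and their meet satisfies (2).

*Step, (3) ⇒ (1).* Fix a derivation of a box as in (3). Among the boxes of levels $\le i$, a marker $c\in K_i$ is absent from the lower set only in those $A_\lambda$ with $c(\lambda)=c$. So $A_\lambda$ occurs as a leaf for at least one literal $\lambda$ of $v_i$ if $Q_i=\exists$, and for both if $Q_i=\forall$. It suffices to show that $\Phi_{i-1}(\alpha\cup\{\lambda\})$ is true whenever $A_\lambda$ occurs.

The literal $\lambda$ is in the lower set of $A_\lambda$. It is not in the lower set at the root, because $\lambda\in N_i$. Choose a smallest subtree that has a leaf $A_\lambda$ and whose root has a lower set omitting $\lambda$. This subtree is not a leaf. Let $D_1,D_2$ be its two immediate subtrees, with boxes $[Z_1,V_1]$ and $[Z_2,V_2]$, numbered so that $D_1$ has a leaf $A_\lambda$.

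By minimality, $\lambda\in Z_1$. Hence $\lambda\notin Z_2$, and compatibility gives $\lambda\in V_2$. We now check three properties of $D_2$.

- Its leaves have levels $\le i-1$. It has no leaf $A_\lambda$, by minimality. It has no leaf $A_{\bar\lambda}$, since the upper set of that box omits $\lambda$.
- $Z_2\cap N_{i-1}=\emptyset$. Compatibility gives $Z_2\subseteq V_1$, and $V_1$ lies in the upper set of $A_\lambda$, which misses $N_{i-1}$.
- $V_2\supseteq\alpha\cup\{\lambda\}$. We have seen that $\lambda\in V_2$, and $V_2$ contains the upper set at the root of the whole derivation.

Thus (3) holds for $i-1$ and $\alpha\cup\{\lambda\}$, and the induction hypothesis finishes the proof. □

**Corollary 13.** Let $b\in K_p$. For every assignment $\alpha$ to the free variables,
$$(a,\alpha,b)\in\mathbf{cl}(B(\Phi))\iff\Phi\text{ is true under }\alpha .$$

**Proof:** For $i=p$, a box as in (2) covers $(a,\alpha,b)$, and a derivable box covering this triple satisfies (3). Apply Lemmas 9 and 12. □

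**Theorem 14.** Deciding whether $t\in\mathbf{cl}(B)$ is PSPACE-complete. It remains so when all triples of $B$ have the same single node $a$ as first component and $t=(a,\emptyset,b)$ for a node $b$.

**Proof:** Truth of closed prenex formulas with a matrix in 3-CNF is PSPACE-complete [Stockmeyer, 1976]. The basis $B(\Phi)$ is computable in polynomial time, so Corollary 13 gives hardness.

For the upper bound, by Lemma 1(i) it suffices to decide whether $ab$ is a nonedge of $M_S$. By Lemma 2, this holds iff either

- $ab$ is a nonedge of $B_S$, or
- for some $c\notin S$, the pair $ab$ and at least one of $ac,bc$ are nonedges of $M_{Sc}$.

This recursion has depth at most $n$ and uses polynomial space. □

By a *polynomial representation scheme* we mean a polynomial $\pi$ and a polynomial-time algorithm $R$ with the following property. For every basis $B$ there is a string $d_B$ of length at most $\pi(n+k)$ such that, for all triples $t$ over $N$, $R(d_B,t)$ accepts iff $t\in\mathbf{cl}(B)$. No limit is placed on the time spent finding $d_B$.

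**Theorem 15.** A polynomial representation scheme exists iff PSPACE ⊆ P/poly.

**Proof:** If PSPACE ⊆ P/poly, let $d_B$ consist of $B$ and a polynomial-size circuit for the problem of Theorem 14.

Conversely, suppose a scheme exists. For each nonempty clause $C$ of at most three literals over $v_1,\dots,v_p$, introduce a free variable $s_C$. Put
$$\Psi_p=Q_pv_p\cdots Q_1v_1\ \bigwedge_C(C\vee\bar s_C),$$
where $Q_i=\exists$ for odd $i$ and $Q_i=\forall$ for even $i$. The basis $B(\Psi_p)$ depends only on $p$ and has size polynomial in $p$.

A closed prenex 3-CNF formula of length $L$ can be given this prefix, with $p=2L$, by renaming its variables and adding unused ones. Let $\alpha$ make $s_C$ true exactly when $C$ occurs in the resulting formula. By Corollary 13, the formula is true iff $(a,\alpha,b)\in\mathbf{cl}(B(\Psi_p))$. So $d_{B(\Psi_{2L})}$ is polynomial advice for all instances of length $L$. □

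This completes the proof of the Main Theorem.

## 11. Some Remarks

1. The closest earlier work is [Paz, 1987]. The operation ⊗, implied graphs, the existence of a perfect family, and the descent through intersections are due to Paz. The upper bound in part (c) is implicit in his construction. Remarks 2 and 3 in Section 10 of that report raise the questions of membership and of exponential size, which are answered here. Families of undirected graphs were also studied in [Geiger, 1987] and, with contraction in place of intersection, in [Shachter, 1991]. Annotated graphs were proposed as a more compact device in [Paz, Geva & Studený, 2000].

2. Exponential gaps between directed and undirected representations are studied in [Ur & Paz, 1994]. Theorem 10 concerns the pseudographoid closure of a short basis. It gives the exact worst case in $k$ and the optimal leading exponent in $n$. Separation in DAGs, and in loopless mixed graphs, gives compositional semigraphoids [Sadeghi & Lauritzen, 2014]. So both lower bounds also hold for families of such graphs.

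3. Storing only the triples that are maximal under **s**, **d** and **u**, and combining them in pairs, is an idea of [Studený, 1998]. It was extended to the intersection axiom in [Baioletti, Busanello & Vantaggi, 2009], and the meet of boxes is a one-sided rule of this kind. By (F4) and Lemma 1, our essential sets are exactly the supports of these maximal triples. A single graph can have exponentially many maximal triples, as the edgeless graph shows. So a time bound in terms of their number does not give Theorem 6.

4. The recursion in Theorem 14 is the elementary pseudographoid rule of [Lněnička & Matúš, 2007]. Exponentially long derivations for semigraphoids were found in [Matúš, 2002]. The use of advice to exclude short precomputed representations, as in Theorem 15, follows [Kautz & Selman, 1992]. We know of no earlier determination of the complexity of pseudographoid membership.

5. The operation ⊗ is not associative, contrary to Remark 1 in Section 6 of [Paz, 1987]. Let $G_1,G_2,G_3$ be the paths $a\!-\!c\!-\!b$, $a\!-\!b\!-\!c$ and $a\!-\!b\!-\!d$. Then $ab$ is a nonedge of $(G_1\otimes G_2)\otimes G_3$ and an edge of $G_1\otimes(G_2\otimes G_3)$. None of our proofs uses associativity.

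6. Theorem 4 applies to every pseudographoid, and so to the independence model of every strictly positive distribution. Our lower bounds concern closure under the four axioms. We make no claim about closure under contraction as well, or about probabilistic implication.

## 12. Problems for Further Study

1. Can some perfect family, not necessarily a minimum one, be constructed in time polynomial in $n$, $k$ and $|\mathcal E(M)|$ without an oracle?

2. For bases of polynomial size, determine the lower-order term in the exponent $n-o(n)$ of part (c).

3. Find natural classes of bases for which $\mathcal E(M)$ is exponentially large but membership is polynomial.

## REFERENCES

Baioletti, M., Busanello, G. & Vantaggi, B., "Conditional Independence Structure and Its Closure: Inferential Rules and Algorithms," *International Journal of Approximate Reasoning* 50, 2009.

Garey, M. R. & Johnson, D. S., *Computers and Intractability,* Freeman, 1979.

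Geiger, D., "Towards the Formalization of Informational Dependencies," UCLA Computer Science Department, *Technical Report R-102,* 1987.

Kautz, H. & Selman, B., "Forming Concepts for Fast Inference," *Proceedings,* AAAI Conference, 1992.

Lněnička, R. & Matúš, F., "On Gaussian Conditional Independence Structures," *Kybernetika* 43, 2007.

Matúš, F., "Lengths of Semigraphoid Inferences," *Annals of Mathematics and Artificial Intelligence* 35, 2002.

Paz, A., "A Full Characterization of Pseudographoids in Terms of Families of Undirected Graphs," UCLA Computer Science Department, *Technical Report CSD-870055 (R-95),* 1987.

Paz, A., Geva, R. Y. & Studený, M., "Representation of Irrelevance Relations by Annotated Graphs," *Fundamenta Informaticae* 42, 2000, pp. 149–199.

Pearl, J. & Paz, A., "Graphoids: A Graph-Based Logic for Reasoning about Relevance Relations," UCLA *Technical Report 850038 (R-53); Proceedings,* ECAI, 1986.

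Sadeghi, K. & Lauritzen, S., "Markov Properties for Mixed Graphs," *Bernoulli* 20, 2014; arXiv:1109.5909.

Shachter, R. D., "A Graph-Based Inference Method for Conditional Independence," *Proceedings,* Uncertainty in Artificial Intelligence, 1991; arXiv:1303.5749.

Stockmeyer, L. J., "The Polynomial-Time Hierarchy," *Theoretical Computer Science* 3, 1976.

Studený, M., "Complexity of Structural Models," *Proceedings,* Prague Stochastics, 1998.

Ur, S. & Paz, A., "The Representation Power of Probabilistic Knowledge by Undirected Graphs and Directed Acyclic Graphs: A Comparison," *International Journal of General Systems* 22, 1994.
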